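\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\w{\mathbf{w}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\bz{\mathbf{0}}
\def\wh{\widehat{\w}}
\def\wt{\widetilde{\w}}
\def\bl{\boldsymbol{\lambda}}
\def\blt{\widetilde{\bl}}
\def\bn{\boldsymbol{\nu}}
\def\B{\mathcal{B}}
\def\Z{\mathcal{Z}}
\def\L{\mathcal{L}}
\def\Lb{\bar{\L}}
\def\fb{\bar f}
\newcommand{\dd}[2]{\left\langle #1,#2\right\rangle}

\title{A First-Step Proof for Stochastic Optimization\\ with Multiple Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
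We revisit the theorem of Mahdavi, Yang and Jin that a stochastic primal-dual gradient method achieves objective error and constraint violation $O(1/\sqrt T)$ with high probability. Their proof bounds a duality gap by combining a regret bound with martingale concentration. We instead bound the failure probability directly, by conditioning on the first sample and using induction on the number of rounds. The proof takes less than a page, quotes no concentration inequality, and covers the same algorithm, step size and hypotheses with slightly better constants. We also show that the companion theorem on exact feasibility is false as stated, and deduce a corrected version.
\end{abstract}

\section{Introduction}

Many learning problems ask for one expected loss to be minimized while several others stay below prescribed levels, when all of them can only be sampled. In Neyman-Pearson classification, for example, the loss on one class is minimized subject to a limit on the loss on the other. Mahdavi, Yang and Jin~\cite{myj} proved that projected gradient descent-ascent on the sampled Lagrangian solves such problems to accuracy $O(1/\sqrt T)$ with high probability. This is their main theorem, and our aim is to prove it with as little machinery as possible.

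The idea is to treat the permitted total error as a budget. After one round, the algorithm faces the same problem with a new starting point, a new budget and one round fewer. A tail bound that is claimed for \emph{every} starting point and \emph{every} budget can therefore be proved by induction. The induction step is an inequality about one gradient step from a deterministic point, so the only random quantity to be estimated is a single bounded real variable.

\paragraph{Origin of the ideas.}
Conditioning on the first step is the textbook way to prove Lundberg's inequality in ruin theory~\cite{dickson}. The squared-distance potential is standard for projected gradient methods~\cite{zinkevich,njls}, and exponentiating a potential is standard in drift analysis~\cite{hajek}. Our Taylor estimate is Hoeffding's lemma~\cite{hoeffding}, whose one-line proof we include. We compare with the zero multiplier and with the optimal multiplier shifted in one coordinate, as in~\cite{myj} and Madavan and Bose~\cite{mb}. The closest argument in optimization is that of Liu et al.~\cite{liu}. For mirror descent without functional constraints, they bound a moment generating function by induction, using a sequence of weights to handle unbounded domains. Our contribution is to arrange these known ideas into a direct proof.

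\paragraph{Other algorithms.}
Much of the later work changes the algorithm so that no bound on the multipliers is needed, and does not reprove the theorem considered here. The guarantees of~\cite{xu,bdl,mb,abr} are in expectation. The high-probability violation bounds of~\cite{ynw,yll} allow adversarial objectives but have an extra factor $\log T$, and that of~\cite{zzm} is polynomial in $1/\delta$. The simplest earlier proof of the theorem that we know is the original one, which follows the saddle-point analysis of~\cite{njls}, and we compare with it.

\paragraph{Outline}
Section~\ref{sec:prem} fixes the setting. Section~\ref{sec:old} reviews the arguments of~\cite{myj}. Section~\ref{sec:main} states and proves the results, and does not depend on Section~\ref{sec:old}. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prem}

\paragraph{Notation}
Unmarked norms are Euclidean, $[m]=\{1,\dots,m\}$, $\e_i$ is the $i$th coordinate vector, and $\B=\{\w\in\R^d:\|\w\|\le R\}$. The projection onto a closed convex set $\Z$ is written $\Pi_\Z$. It does not increase the distance to any point of $\Z$.

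\paragraph{Statement of the Problem}
In round $t$ we receive functions $(f_t^0,\dots,f_t^m)$ on $\B$. These tuples are i.i.d., and their means $\fb_i=\E f_t^i$ are convex. The oracle gradient $\nabla f_t^i(\w)$ is a measurable function of $\w$ and the sample, and its mean is a subgradient of $\fb_i$ at $\w$. This last condition is automatic when the oracle returns subgradients of convex samples. Given thresholds $\gamma_i$, the problem is
\[
f_*=\min\{\fb_0(\w):\ \w\in\B,\ \fb_i(\w)\le\gamma_i,\ i\in[m]\}.
\]
Its sampled and expected Lagrangians are
\[
\L_t(\w,\bl)=f_t^0(\w)+\sum_{i=1}^m\lambda_i\bigl(f_t^i(\w)-\gamma_i\bigr),
\qquad \Lb(\w,\bl)=\E\,\L_t(\w,\bl).
\]
As in~\cite{myj}, let $(\w_*,\bl_*)$ be an optimal primal-dual pair, that is, a saddle point of $\Lb$ on $\B\times\R_+^m$. Thus
\begin{equation}\label{eq:saddle}
\Lb(\w_*,\bl)\ \le\ f_*\ \le\ \Lb(\w,\bl_*)\qquad\text{for all }\w\in\B,\ \bl\in\R_+^m .
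\end{equation}
Given caps $\lambda_i^0>0$ on the dual variables, put
\[
\Lambda=\prod_{i=1}^m[0,\lambda_i^0],\qquad \Z=\B\times\Lambda,\qquad D^2=\sum_{i=1}^m(\lambda_i^0)^2 .
\]
Projection onto a product acts on each factor separately, so Algorithm~\ref{alg} is exactly the method of~\cite{myj}, written in the joint variable $\z=(\w,\bl)$.

\begin{algorithm}[ht]
\caption{The primal-dual method of~\cite{myj}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: step size $\eta$, caps $\lambda_i^0$, horizon $T$
\STATE $\z_1=(\w_1,\bl_1)=\bz$
\FOR{$t=1,\dots,T$}
\STATE $\g_t=\bigl(\nabla_\w\L_t(\z_t),\,-\nabla_{\bl}\L_t(\z_t)\bigr)$
\STATE $\z_{t+1}=(\w_{t+1},\bl_{t+1})=\Pi_\Z(\z_t-\eta\g_t)$
\ENDFOR
\STATE \textbf{Output}: $\wh_T=\frac1T\sum_{t=1}^T\w_t$
\end{algorithmic}
\end{algorithm}

\section{Earlier Arguments and their Limitations}\label{sec:old}

\subsection{Duality Gap with Martingale Concentration}

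The proof in~\cite{myj} bounds the gap $\Lb(\w_t,\bl)-\Lb(\w,\bl_t)$ along the whole trajectory. It splits the primal and dual gradients into sampled parts and errors, telescopes the sampled parts, and applies the Azuma-Hoeffding inequality to the martingale of errors. It then averages both sequences of iterates and eliminates the averaged dual iterate through the saddle-point conditions.

The proof below has no error decomposition, no martingale and no dual average. One induction replaces both the regret bound and the concentration theorem. Exponential moments also underlie the Azuma-Hoeffding inequality, so the saving is in steps and prerequisites, and we claim no new probabilistic principle.

\subsection{Tightened Thresholds with Unchanged Caps}

Theorem~2 of~\cite{myj} asserts that the output is exactly feasible with high probability if the thresholds are lowered by a specified $O(1/\sqrt T)$ amount, while the caps stay at $\lambda_i^*+\theta$ for a constant $\theta>0$. Its proof assumes that lowering the thresholds cannot increase the optimal multipliers. Both that assumption and the assertion can fail.

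\begin{prop}\label{prop:counter}
Let $d=m=R=\theta=1$, $f_t^0(w)=\max(-3w,0)$, $f_t^1(w)=w$ and $\gamma_1=0$, with $\nabla f_t^0(0)=-3$. This problem is strictly feasible, and $(w_*,\lambda_*)=(0,0)$ is a saddle point. With cap $\lambda_*+\theta=1$, any $0<\eta\le1/3$, any $T\ge2$ and any threshold in the dual update, Algorithm~\ref{alg} returns an infeasible point.
\end{prop}

\begin{proof}
The first two claims hold because $f_t^1(-1)<0$, $f_t^1(0)=0$ and $f_t^0\ge0=f_t^0(0)$. For the last, we use only that $\lambda_t\in[0,1]$. If $w_t\in(-\eta,0]$, then $w_{t+1}=w_t+\eta(3-\lambda_t)\in(\eta,3\eta]$. If $w_t\in(0,3\eta]$, then $w_{t+1}=w_t-\eta\lambda_t\in(-\eta,3\eta]$. The primal projection is inactive in both cases. Hence every iterate exceeds $-\eta$, and every nonpositive iterate has a positive sum with its successor. Since $w_1+w_2=3\eta$ and only $w_T$ lacks a successor in the average, $\widehat w_T>2\eta/T>\gamma_1$.
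\end{proof}

Any gradient bound $G'$ for this example is at least $3$, so the step size $\eta=1/(G'\sqrt T)$ prescribed in~\cite{myj} is covered. The failure occurs because an arbitrarily small tightening raises the optimal multiplier to $3$, above the cap.

\section{A First-Step Analysis of the Primal-Dual Algorithm}\label{sec:main}

We use the gradient bound of~\cite{myj}, applied to the sampled Lagrangians as it is in their proof.

\begin{assumption}[Bounded Gradients]\label{ass}
There is $G>0$ such that, for every $\z\in\Z$, almost surely $\|\nabla_\w\L_t(\z)\|\le G$ and $\|\nabla_{\bl}\L_t(\z)\|\le G$.
\end{assumption}

\begin{thm}\label{thm:1}
Let $\theta>0$ and $\delta\in(0,1)$. Suppose that Assumption~\ref{ass} holds and that $\lambda_i^0\ge\lambda_i^*+\theta$ for $i\in[m]$. Run Algorithm~\ref{alg} with $\eta=\frac1G\sqrt{\frac{R^2+D^2}{2T}}$. With probability at least $1-(m+1)\delta$,
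\[
\fb_0(\wh_T)-f_*\le\frac{\mu(\delta)}{\sqrt T}
\qquad\text{and}\qquad
\fb_i(\wh_T)-\gamma_i\le\frac{\mu(\delta)}{\theta\sqrt T},\quad i\in[m],
\]
where
\[
\mu(\delta)=\sqrt2\,G\sqrt{R^2+D^2}+G(2R+D)\sqrt{2\ln(1/\delta)} .
\]
\end{thm}

\begin{remark}
Theorem~1 of~\cite{myj} is the same statement with $2(R+D)$ in place of $2R+D$, and $2m+1$ in place of $m+1$. It is therefore implied by Theorem~\ref{thm:1}.
\end{remark}

For exact feasibility, consider the \emph{tightened problem} with thresholds $\gamma_i-\epsilon$. The caps must be chosen from the multipliers of this problem. Section~\ref{sec:impl} shows how to meet the hypotheses below.

\begin{thm}\label{thm:2}
Suppose that the tightened problem has a saddle point $(\wt,\blt)$ with $\lambda_i^0\ge\widetilde\lambda_i+\theta$ for $i\in[m]$, that it satisfies Assumption~\ref{ass} with constant $G$, and that $\epsilon=\mu(\delta)/(\theta\sqrt T)$. Run Algorithm~\ref{alg} on it with the step size of Theorem~\ref{thm:1}. With probability at least $1-(m+1)\delta$,
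\[
\fb_0(\wh_T)-f_*\le\Bigl(1+\frac{\|\blt\|_1}{\theta}\Bigr)\frac{\mu(\delta)}{\sqrt T}
\qquad\text{and}\qquad
\fb_i(\wh_T)\le\gamma_i,\quad i\in[m].
\]
\end{thm}

\subsection{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Fix $\bn\in\Lambda$ and $s>0$. Put $\bu=(\w_*,\bn)$, $C=G(2R+D)$, $a=\eta G^2+sC^2/2$, and
\[
h(\w)=\Lb(\w,\bn)-f_*,\qquad V(\z)=\frac{\|\z-\bu\|^2}{2\eta}.
\]

\emph{One step.} Start the algorithm at any fixed $\z_1=\z=(\w,\bl)\in\Z$, and let $X=\dd{\g_1}{\z-\bu}$. Then $|X|\le C$, since $\|\w-\w_*\|\le2R$ and $\|\bl-\bn\|\le D$. As $\Lb$ is convex in $\w$ and affine in $\bl$, the left half of~\eqref{eq:saddle} gives
\[
\E X\ \ge\ \bigl[\Lb(\w,\bl)-\Lb(\w_*,\bl)\bigr]+\bigl[\Lb(\w,\bn)-\Lb(\w,\bl)\bigr]\ \ge\ h(\w).
\]
The function $\psi(r)=\ln\E e^{-rX}$ has $\psi(0)=0$, $\psi'(0)=-\E X$ and $\psi''(r)\le\E[X^2e^{-rX}]/\E e^{-rX}\le C^2$. So $\psi(s)\le-sh(\w)+s^2C^2/2$. Also $V(\z_2)\le V(\z-\eta\g_1)\le V(\z)-X+\eta G^2$, by expanding the square. Together these give
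\begin{equation}\label{eq:step}
\E\,e^{sV(\z_2)}\le e^{s(V(\z)-h(\w)+a)} .
\end{equation}

\emph{Induction.} Let $p_n(\z,x)$ be the probability that $\sum_{t=1}^n h(\w_t)>x$ when the algorithm starts at $\z$. We claim that
\begin{equation}\label{eq:tail}
p_n(\z,x)\le e^{s(V(\z)+na-x)}\qquad\text{for all }n\ge0,\ \z\in\Z,\ x\in\R .
\end{equation}
For $n=0$, the left side is $0$ if $x\ge0$, and the right side is at least $1$ if $x<0$. If the claim holds for $n$, then conditioning on the first sample and using~\eqref{eq:step} gives
\[
p_{n+1}(\z,x)=\E\,p_n\bigl(\z_2,\,x-h(\w)\bigr)\le e^{s(na-x+h(\w))}\,\E\,e^{sV(\z_2)}\le e^{s(V(\z)+(n+1)a-x)} .
\]

\emph{Conclusion.} Take $s=\sqrt{2\ln(1/\delta)}/(C\sqrt T)$. Then~\eqref{eq:tail} gives $p_T(\bz,x)\le\delta$ for
\[
x=\frac{R^2+D^2}{2\eta}+\eta G^2T+\frac{sC^2T}{2}+\frac{\ln(1/\delta)}{s}=\mu(\delta)\sqrt T .
\]
Since $h$ is convex, $h(\wh_T)\le\mu(\delta)/\sqrt T$ with probability at least $1-\delta$. For $\bn=\bz$ we have $h=\fb_0-f_*$. For $\bn=\bl_*+\theta\e_i\in\Lambda$, the right half of~\eqref{eq:saddle} gives $h\ge\theta(\fb_i-\gamma_i)$. A union bound over these $m+1$ choices proves the theorem.
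\end{proof}

\begin{remark}
Independence is only a convenience. If the samples are unbiased conditionally on the past, then~\eqref{eq:step} holds conditionally in each round. The mean of $\exp\bigl(s[V(\z_{n+1})+\sum_{t\le n}h(\w_t)-na]\bigr)$ is then nonincreasing in $n$, and~\eqref{eq:tail} follows from $V\ge0$ and Markov's inequality.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Apply Theorem~\ref{thm:1} to the tightened problem. With the stated probability, $\fb_i(\wh_T)\le(\gamma_i-\epsilon)+\epsilon$ for all $i\in[m]$, and $\fb_0(\wh_T)\le\fb_0(\wt)+\mu(\delta)/\sqrt T$. The right half of~\eqref{eq:saddle} for the tightened problem, evaluated at $\w_*$, gives
\[
\fb_0(\wt)\le f_*+\sum_{i=1}^m\widetilde\lambda_i\bigl(\fb_i(\w_*)-\gamma_i+\epsilon\bigr)\le f_*+\epsilon\|\blt\|_1 .\qedhere
\]
\end{proof}

\subsection{Implementation Issues}\label{sec:impl}

The caps can be set by the standard Slater bound on multipliers (see, e.g.,~\cite{no}). Suppose that the oracle gradients have norm at most $L$, so that each $\fb_i$ is $L$-Lipschitz. Suppose also that some $\bv\in\B$ has $\fb_i(\bv)\le\gamma_i-\sigma$ for all $i\in[m]$, where $\sigma>0$.

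For $0\le\epsilon\le\sigma/2$, the tightened problem is a strictly feasible program with continuous convex functions on a compact convex set. By Slater's theorem it has a saddle point $(\wt,\blt)$. Evaluating the right half of~\eqref{eq:saddle} for this problem at $\bv$ gives
\[
\frac{\sigma}{2}\,\|\blt\|_1\le\fb_0(\bv)-\fb_0(\wt)\le2LR .
\]
Hence the caps $\lambda_i^0=4LR/\sigma+\theta$ serve for both theorems. If moreover $\sum_{i=1}^m(f_t^i(\w)-\gamma_i)^2\le M^2$ on $\B$, then Assumption~\ref{ass} holds for all these $\epsilon$ with
\[
G=\max\Bigl\{L\Bigl(1+\sum_{i=1}^m\lambda_i^0\Bigr),\ M+\frac{\sigma\sqrt m}{2}\Bigr\}.
\]
Neither the caps nor $G$ depend on $\epsilon$. The choice of $\epsilon$ in Theorem~\ref{thm:2} is therefore not circular, and that theorem applies whenever $T\ge4\mu(\delta)^2/(\theta\sigma)^2$.

\section{Conclusion and Open Questions}\label{sec:conc}

The main theorem of~\cite{myj} follows from the one-step inequality~\eqref{eq:step} and an induction on the number of rounds. Exact feasibility is a corollary, provided that the caps are chosen for the tightened problem. The proof needs a bounded dual domain in order to bound $X$ and $\|\g_1\|$. We do not know whether an equally short induction gives the same dependence on $T$ and $\delta$ when the dual iterates are not capped.

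\end{document}
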